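# A Short Proof of the Consistency of Generalized Maximum Spacing Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized maximum spacing (GMSP) estimate maximizes an average of a concave function Ψ of the probabilities assigned to the gaps in a sample. Ekström (2001) proved strong consistency, with Ψ either the logarithm or strictly concave, sublinear and bounded below, under four conditions: right-continuity of the true density, a suitable compactification of the model, identifiability at its boundary, and local boundedness of the densities. We give a short, self-contained proof. The sample is held fixed, and the criterion is written as an expectation over the gap that contains a random point. One application of Fatou's lemma and one of Jensen's inequality then identify every limit point of the estimates. Right-continuity is not used. A brief additional argument removes the identifiability condition as well and gives convergence in $L^1$. For the same functions Ψ, it also recovers $L^1$ consistency in every family of unimodal densities.

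*Key words and phrases:* Maximum spacing method, Strong consistency, Size-biased spacing, Total variation, Unimodal density

*AMS subject classification:* 62F12, 62G20, 60F15

## 1 Introduction

The maximum spacing (MSP) method of Cheng and Amin (1983) and Ranneby (1984) fits a continuous distribution by maximizing the product of the probabilities of the gaps between successive observations. Unlike the likelihood, this product is always bounded. On the logarithmic scale it is a sum, and replacing the logarithm by another concave function gives the GMSP methods of Ranneby and Ekström (1997) and Ghosh and Jammalamadaka (2001).

Shao and Hahn (1999) proved strong consistency of the MSP method in the framework that Bahadur (1971) used for maximum likelihood. Further general theorems for the logarithm are in Shao (2001). Ekström (2001, Theorem 3) extended the result of Shao and Hahn to GMSP methods, and Kuljus and Ranneby (2015) treated a multivariate version based on nearest neighbours.

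Ekström's proof follows the plan of Wald (1949). It first establishes a one-sided strong law for spacings measured by an arbitrary finite absolutely continuous measure. This rests on a fourth moment estimate for dependent nearest neighbour variables (Ekström (1996)), a truncation lemma (Ranneby and Ekström (1997)), and the joint distribution of an observation and the following gap. The model is then covered by small balls. For each ball, a finite union of intervals is removed from the line so that the densities are bounded on the remainder, and the two resulting parts of the criterion are estimated separately.

The proof below needs none of these steps. A strong law is used only for *uniform* spacings, where it reduces to averages of independent variables. Its null set does not depend on the model, so we can follow a convergent subsequence of the estimates, and no covering is needed. The model enters through a pointwise bound given by Lebesgue's differentiation theorem, so no intervals have to be removed. Apart from the exponential representation of uniform spacings, only textbook facts on integration and convergence are quoted.

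Several ingredients are borrowed. Lemma 1 is the standard argument with exponential variables; see Pyke (1965) and, for the logarithm, Shao and Hahn (1995). The factorization of a fitted spacing into a true spacing and a local density ratio, and the joint weak convergence of the two factors, are used at the observations by Kuljus and Ranneby (2020) in a study of asymptotic normality. Here they are used at an independent point, with the sample fixed. The resulting gamma law is that of the waiting time paradox (Feller (1971), Section I.4), and Lemma 2 is a mixing statement in the sense of Rényi (1958). Applying Fatou's lemma to a joint limit law is familiar from the theory of Young measures (Balder (1984)). The closing use of Jensen's inequality is as in Ekström's proof.

Section 2 states the results and section 3 proves them. Only simple spacings are considered.

## 2 Consistency results for GMSP-estimates

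Let $\mathcal P$ be a family of probability measures $P$ on $\mathbb R$ with Lebesgue densities $f_P$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $P_0\in\mathcal P$, density $f_0$ and distribution function $F_0$. Put $N=n+1$. The first $n$ observations divide the line into the cells
$$I_{nj}=(\xi_{(j)},\xi_{(j+1)}]\cap\mathbb R,\qquad 0\le j\le n,$$
where $\xi_{(0)}=-\infty$ and $\xi_{(n+1)}=\infty$. The GMSP criterion is
$$S_n(P)=\frac1N\sum_{j=0}^n\Psi\big(NP(I_{nj})\big).$$
A sequence $\hat P_n\in\mathcal P$ is an *asymptotic GMSP-estimator* if
$$\liminf_{n\to\infty}S_n(\hat P_n)\ge\limsup_{n\to\infty}S_n(P_0)\quad\text{almost surely.}\tag{1}$$

We keep Ekström's numbering of the assumptions. His assumption $A_1$, that $f_0$ is right-continuous almost everywhere, will not be needed.

**Assumption $A_2$:** The function Ψ is strictly concave on $(0,\infty)$, satisfies $\max(0,\Psi(t))/t\to0$ as $t\to\infty$, and is either the logarithm or bounded below.

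A concave function on $(0,\infty)$ that is bounded below is nondecreasing. Thus $A_2$ makes Ψ strictly increasing. We set $\Psi(0)=\Psi(0+)\in[-\infty,\infty)$; a smaller value would only make (1) more restrictive. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with
$$\Psi(t)\le\varepsilon t+C_\varepsilon,\qquad t\ge0.\tag{2}$$
Write $s_0=\int_0^\infty\Psi(w)e^{-w}\,dw$, which is finite.

Both consistency theorems come from the following statement. In it, the measures $P_n$, their index set and the function γ may all depend on the sample.

**Proposition 1** *Under $A_2$ there is an event of probability one on which $S_n(P_0)\to s_0$ and the following holds. Let $P_n$, with $n$ running through an infinite set of positive integers, be probability measures with densities $f_n$, and let $\gamma\ge0$ be measurable. Suppose that*

*(a) $\limsup_n f_n\le\gamma$ almost everywhere, and $\int\gamma(x)\,dx\le1$;*

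*(b) $P_0$-almost every point has a neighbourhood on which the $f_n$ are uniformly bounded from some index on;*

*(c) $\liminf_n S_n(P_n)\ge s_0$.*

*Then $\gamma=f_0$ almost everywhere, and*
$$\Delta_n:=\sum_{j=0}^n\big|P_n(I_{nj})-P_0(I_{nj})\big|\to0.$$

The subprobability measures on $\mathbb R$ form a compact metrizable space under vague convergence. Let $d$ be a metric for this topology and $\overline{\mathcal P}$ the closure of $\mathcal P$. For $Q\in\overline{\mathcal P}$ and $r>0$, put
$$g_Q(x,r)=\sup\{f_P(x):P\in\mathcal P,\ d(P,Q)<r\},\qquad \gamma_Q(x)=\lim_{r\downarrow0}g_Q(x,r).$$

**Assumption $A_3$:** For every $Q\in\overline{\mathcal P}$, the functions $g_Q(\cdot,r)$ are measurable and $\int\gamma_Q(x)\,dx\le1$.

**Assumption $A_4$:** No $Q\in\overline{\mathcal P}\setminus\mathcal P$ has $\gamma_Q=f_0$ almost everywhere.

**Assumption $A_5$:** For every $Q\in\overline{\mathcal P}$,
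$$\lim_{M\to\infty}\lim_{r\downarrow0}P_0\Big(\overline{\{x:g_Q(x,r)\ge M\}}\Big)=0.$$

The main result is Theorem 3 of Ekström (2001), with $A_1$ omitted.

**Theorem 1** *Under $A_2$–$A_5$, every asymptotic GMSP-estimator satisfies $d(\hat P_n,P_0)\to0$ almost surely.*

Theorem 1 uses only the conclusion $\gamma=f_0$ of Proposition 1. The conclusion $\Delta_n\to0$ gives more.

**Theorem 2** *Assume $A_2$, and either (i) $A_3$ and $A_5$, or (ii) that every member of $\mathcal P$ has a unimodal density. Then every asymptotic GMSP-estimator satisfies*
$$\int\big|f_{\hat P_n}(x)-f_0(x)\big|\,dx\to0\quad\text{almost surely.}$$

Case (i) shows that $A_4$ can be dropped from Theorem 1. Case (ii) is Theorem 5 of Ekström (2001), obtained here without the results of Reiss (1973) on which the earlier proof relies. For $\Psi=\log$ we claim no novelty for these conclusions; see Shao and Hahn (1999) and Shao (2001).

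## 3 Proofs

### 3.1 Two lemmas on uniform spacings

Put $D_{nj}=P_0(I_{nj})$. Almost surely all $D_{nj}$ are positive and, by the Glivenko–Cantelli theorem,
$$\max_jD_{nj}\to0.\tag{3}$$
Let $Z,Z_0,Z_1,\dots$ be independent standard exponential variables and $\bar Z_n=N^{-1}\sum_{j=0}^nZ_j$. For each $n$, the vector $(ND_{nj})_{0\le j\le n}$ has the same law as $(Z_j/\bar Z_n)_{0\le j\le n}$ (Pyke (1965)).

**Lemma 1** *Let φ be nondecreasing on $(0,\infty)$, with $|\varphi(t)|\le C(1+t+|\log t|)$ for some $C$, and let $0<s\le1$. Then*
$$T_n:=\frac1N\sum_{0\le j<sN}\varphi(ND_{nj})\to s\,E\varphi(Z)\quad\text{almost surely.}$$

*Proof.* By Markov's inequality, an average of $k$ i.i.d. variables with a finite fourth moment misses its mean by a fixed amount with probability $O(k^{-2})$. Hence, for $c>1$ and $\varepsilon>0$,
$$\Pr\big(T_n>sE\varphi(cZ)+\varepsilon\big)\le\Pr(\bar Z_n<1/c)+\Pr\Big(\frac1N\sum_{j<sN}\varphi(cZ_j)>sE\varphi(cZ)+\varepsilon\Big)=O(n^{-2}).$$
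The Borel–Cantelli lemma gives $\limsup T_n\le sE\varphi(cZ)$ almost surely. In the same way, $\liminf T_n\ge sE\varphi(Z/c)$. Let $c\downarrow1$ along a sequence and use dominated convergence, noting that φ is continuous almost everywhere. □

For a fixed sample, let $I_n(x)$ be the cell that contains $x$, and put
$$W_n(x)=NP_0(I_n(x)).$$
From now on, functions of $x$ are regarded as random variables on the probability space $(\mathbb R,P_0)$, with expectation $E_0$.

**Lemma 2** *Almost every sample has the following property. For every measurable $h$ that is finite $P_0$-almost everywhere, $(h,W_n)$ converges in law to $(H,W)$, where $H$ has the law of $h$, $W$ has density $we^{-w}$ on $(0,\infty)$, and $H$ and $W$ are independent.*

*Proof.* Let $G(t)=\int_t^\infty we^{-w}\,dw$, and let $A_{ns}$ be the union of the cells $I_{nj}$ with $j<sN$. Apply Lemma 1 with $\varphi(w)=w1_{\{w>t\}}$. Almost surely, for all rational $s\in(0,1]$ and rational $t\ge0$,
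$$P_0(A_{ns}\cap\{W_n>t\})\to sG(t).$$
In particular $P_0(A_{ns})\to s$. Fix such a sample. It suffices to show that
$$P_0(A\cap\{W_n>t\})\to P_0(A)G(t)\tag{4}$$
for every measurable $A$ and rational $t\ge0$, since we may then take $A=\{h\le a\}$.

If $A$ is a left half-line, then $A$ and $A_{ns}$ are nested, so $P_0(A\triangle A_{ns})\to|P_0(A)-s|$. Letting $s\to P_0(A)$ proves (4) for such $A$. By additivity, (4) holds for finite unions of intervals. These approximate every measurable set, and replacing $A$ by $A'$ changes each side of (4) by at most $P_0(A\triangle A')$. □

### 3.2 Proofs of the consistency results

**Proof of Proposition 1.** Lemma 1 with $\varphi=\Psi$ and $s=1$ gives $S_n(P_0)\to s_0$ almost surely. Fix a sample with all $D_{nj}>0$ for which this limit, (3) and the property in Lemma 2 hold. Define
$$R_n(x)=\frac{P_n(I_n(x))}{P_0(I_n(x))},\qquad h(x)=\frac{\gamma(x)}{f_0(x)},$$
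with $h=0$ where $f_0=0$. Then $E_0h\le1$, and summation over the cells gives the identities
$$E_0R_n=1,\qquad E_0\frac1{W_n}=1,\qquad E_0\frac{\Psi(R_nW_n)}{W_n}=S_n(P_n).\tag{5}$$

*Step 1: a pointwise bound.* We claim that
$$\limsup_nR_n\le h\qquad P_0\text{-almost everywhere.}\tag{6}$$
Put $g_k=\sup_{n\ge k}f_n$. Apply Lebesgue's differentiation theorem to $f_0$, and to each $g_k$ on each interval with rational endpoints on which it is bounded. By (b), $P_0$-almost every $x$ has $f_0(x)>0$ and is a Lebesgue point of $f_0$ and of $g_k$ for all large $k$. At such a point $F_0'(x)>0$, so both $(x-\delta,x)$ and $(x,x+\delta)$ have positive $P_0$-measure for every $\delta>0$. By (3), the intervals $I_n(x)$ therefore shrink to $x$. Hence, for large $k$,
$$\limsup_nR_n(x)\le\lim_n\frac{\int_{I_n(x)}g_k}{\int_{I_n(x)}f_0}=\frac{g_k(x)}{f_0(x)}.$$
Letting $k\to\infty$ and using (a) proves (6).

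*Step 2: Fatou's lemma.* Since $E_0R_n=1$ and $(h,W_n)$ converges in law, the triples $(R_n,h,W_n)$ are tight. Pass to any subsequence along which they converge in law, say to $(R,H,W)$. Then $(H,W)$ is as in Lemma 2, so $EH\le1$ and $E(1/W)=1$. By (6), $(R_n-h)^+\to0$ $P_0$-almost everywhere, and so $0\le R\le H$.

By (2), the function
$$\theta(r,w)=\varepsilon r+\frac{C_\varepsilon-\Psi(rw)}{w}$$
maps $[0,\infty)\times(0,\infty)$ continuously into $[0,\infty]$. Fatou's lemma for convergence in law, together with (5) and (c), gives
$$C_\varepsilon-E\frac{\Psi(RW)}W\le E\theta(R,W)\le\liminf_nE_0\theta(R_n,W_n)\le\varepsilon+C_\varepsilon-s_0.$$
The expectation on the left is well defined, because (2) bounds its integrand above by an integrable variable. As ε is arbitrary, $E[\Psi(RW)/W]\ge s_0$.

*Step 3: Jensen's inequality.* Using in turn $R\le H$, independence, concavity and $EH\le1$, we obtain
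$$s_0\le E\frac{\Psi(RW)}W\le E\frac{\Psi(HW)}W=\int_0^\infty E\Psi(wH)\,e^{-w}\,dw\le\int_0^\infty\Psi(wEH)\,e^{-w}\,dw\le s_0.$$
So equality holds throughout. Since Ψ is strictly increasing, $R=H$ and $EH=1$. Since it is strictly concave, $H$ is constant. Thus $R=H=1$ almost surely.

From $H=1$ we get $\gamma=f_0$ almost everywhere on $\{f_0>0\}$. As $\int\gamma\le1$, the equality holds almost everywhere on $\mathbb R$. Since $R=1$ for every convergent subsequence, $R_n\to1$ in $P_0$-probability. By (5) and bounded convergence,
$$\Delta_n=E_0|R_n-1|=2E_0(1-R_n)^+\to0.\qquad\square$$

**Proof of Theorem 1.** Fix a sample in the event of Proposition 1 for which (1) holds. Suppose that $P_n=\hat P_n$ converges vaguely to $Q\in\overline{\mathcal P}$ along a subsequence. We check (a)–(c) along it, with $\gamma=\gamma_Q$. For each $r>0$ we have $f_n\le g_Q(\cdot,r)$ from some index on, so $A_3$ gives (a). By $A_5$, the set
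$$\bigcap_{M,r>0}\overline{\{x:g_Q(x,r)\ge M\}}$$
is $P_0$-null. Every point outside it has a neighbourhood on which some $g_Q(\cdot,r)$ is bounded, which gives (b). Condition (c) follows from (1).

Hence $\gamma_Q=f_0$ almost everywhere. By $A_4$, $Q\in\mathcal P$. Then $f_Q\le\gamma_Q=f_0$ almost everywhere, so $Q=P_0$. The sequence $\hat P_n$ thus has $P_0$ as its only limit point in the compact space $\overline{\mathcal P}$, and converges to it. □

**Proof of Theorem 2.** Fix a sample as in the preceding proof, and write $P_n=\hat P_n$. We first show that every subsequence has a further subsequence satisfying (a) and (b) for some γ. In case (i), this follows from compactness and the first paragraph of the preceding proof, which did not use $A_4$.

In case (ii), let $f_n$ be nondecreasing on $(-\infty,m_n)$ and nonincreasing on $(m_n,\infty)$. Then $f_n(x)\le1/|x-m_n|$. Pass to a subsequence with $m_n\to m\in[-\infty,\infty]$. On each compact interval that avoids $m$, the $f_n$ are eventually monotone and uniformly bounded, which gives (b). By Helly's selection theorem and a diagonal argument, a further subsequence converges pointwise on $\mathbb R\setminus\{m\}$ to a function γ. Fatou's lemma gives $\int\gamma\le1$, so (a) holds.

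It remains to prove $L^1$ convergence along such a subsequence. Proposition 1 gives $\gamma=f_0$ and $\Delta_n\to0$. The distribution functions of $P_n$ and $P_0$ differ by at most $\Delta_n$ at the endpoints of the cells. By monotonicity they differ by at most $\Delta_n+\max_jD_{nj}$ everywhere. Hence $P_n(J)\to P_0(J)$ for every interval $J$.

Now let $J$ be an open interval with rational endpoints on which the $f_n$ are eventually uniformly bounded. Since $\limsup f_n\le f_0$ almost everywhere, bounded convergence gives
$$\int_J(f_0-f_n)^+=\int_J(f_n-f_0)^++P_0(J)-P_n(J)\to0.$$
By (b), finitely many such intervals cover a set of $P_0$-measure arbitrarily close to one. Outside that set we use $(f_0-f_n)^+\le f_0$. It follows that
$$\int|f_n-f_0|=2\int(f_0-f_n)^+\to0.\qquad\square$$
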